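# Conformal Predictive Systems Under Feedback: Holding Out Data After the Fact

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal predictive systems return bands of CDFs that contain a calibrated forecast and can be as thin as $1/n$. In design problems, the test distribution is chosen using the calibration data. Permutation weights restore validity, but the expected thickness can grow to $n^{-1/2}$, that of a confidence band. We show that the feedback can be undone. Suppose that one of $K$ candidates is chosen by a regular rule based on sample averages, for example by picking the best. Then one can afterwards select, from the observations already used, a subsample of size of order $n/\log^4(K/\alpha)$ that is within total variation $\alpha$ of a fresh i.i.d. sample. The design is not modified, no parametric model is needed, and the exponent $4$ is optimal. We then determine the minimax thickness of predictive systems under feedback up to logarithms: it is $n^{-1}$ for regular designs, $n^{-3/4}$ for convex selection regions, and $n^{-1/2}$ for arbitrary ones.

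## 1 Introduction

A predictive distribution is most needed where an action is about to be taken, and actions are chosen from data. A protein engineer screens several libraries, keeps the most promising one, and asks how a new variant from it will perform. The measurements that selected the library also flatter it, so a forecast that ignores the selection is miscalibrated.

Predictive systems express a calibration guarantee as a band of CDFs that contains a calibrated forecast [1]. Generalized conformal predictive systems (GCPS) build such a band from any in-sample calibrated procedure [2]. Their advantage over confidence bands is their thickness. With $n$ observations, conformal binning has thickness of order $1/n$, whereas a confidence band has thickness of order $n^{-1/2}$.

Jonkers and Ziegel [3] extend GCPS to arbitrary joint laws through permutation weights. Their theorem covers feedback covariate shift [4], where the weights depend on the unknown test response. Their computations and experiments, however, concern weights without this dependence, and their design experiment keeps the calibration data separate from the design. This leaves a basic question: *does the advantage of predictive systems survive when the design has used the calibration data?*

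With permutation weights it need not. When the decision is a near-tie, one hypothetical response can send half of the weights to zero, and the band has constant thickness. Near-ties can have probability of order $n^{-1/2}$. The usual remedy is to set data aside, or to randomize the design, before the decision is made.

Our main result is that data can be set aside *after* the decision. We divide the sample into blocks and pick one at random, with probabilities that cancel the effect of the selection on that block. The chosen block behaves like a sample that the design never saw, so any method for independent data can be applied to it.

**Contributions.** (i) For regular designs, we construct such a holdout sample with total variation error $\alpha$ and size of order $n/\log^4(K/\alpha)$. We prove that this size is optimal up to a constant for two candidates. (ii) We deduce that every GCPS can be run under regular feedback at a polylogarithmic cost in sample size. (iii) We bound the expected thickness of *all* predictive systems that contain an auto-calibrated forecast with probability $1-\alpha$. For fixed $K$ and $\alpha=n^{-a}$ with $a\ge1$, the orders are as follows.

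| Selection regions | Lower bound | Upper bound |
|---|---|---|
| Regular | $(\log n)^{3/2}\,n^{-1}$ | $(\log n)^{4}\,n^{-1}$ |
| Convex | $n^{-3/4}$ | $(\log n)^{1/4}\,n^{-3/4}$ |
| Arbitrary | $n^{-1/2}$ | $(\log n)^{1/2}\,n^{-1/2}$ |

A positive $\alpha$ is essential. For $\alpha=0$, even a threshold rule forces expected thickness of order $n^{-1/2}$.

## 2 Problem setup

**Data and goal.** Let $\mathcal Z=\mathcal X\times\mathbb R$ be standard Borel. There are $K\ge2$ candidates. Candidate $k$ has a calibration sample $D_k$ of $n$ i.i.d. pairs from an unknown law $P_k$. Its target law is $Q_k(dz)=w_k(x)P_k(dz)$, with a known likelihood ratio $w_k\le\Gamma$. The samples may be independent, or they may all be the same sample.

Let $\phi_k:\mathcal Z\to\mathbb R^d$ be known, with $|\phi_k|\le1$, and put $T_k=\sum_{Z\in D_k}\phi_k(Z)$. A *design* is a choice $J$ of a candidate such that
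$$J=k\iff T_k/n\in A_k .$$
The Borel *selection region* $A_k$ is known to the forecaster. It may depend measurably on side information that is independent of $D_k$, such as other samples or random seeds. Given all these data, the test point $Z_{n+1}=(X_{n+1},Y_{n+1})$ is drawn from $Q_J$. We want to forecast $Y_{n+1}$.

**Definition 1 (Regular design).** Fix $r\in(0,1/2]$. For a unit vector $v$, let $\mathcal K_v=\{\lambda(v+z):\lambda\ge0,\ |z|<r\}$. A set $A$ is *regular* if for every $|t|\le1$ there is a unit vector $v$ such that
$$x\in A,\quad y\in x+\mathcal K_v,\quad x,y\in B(t,r)\quad\Longrightarrow\quad y\in A .$$
A design is regular if all its selection regions are.

Thus each candidate has, locally, a cone of directions in which evidence can only help it. The design may be discontinuous.

- With independent samples and $d=1$, every rule that is monotone in each candidate's own average is regular, for any $K$. This includes picking the largest average.
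- A convex region is regular, for a suitable $r$, if it contains a ball of fixed radius centered in the unit ball.
- Suppose that ridge regression $\hat\beta=(\Sigma+\lambda I)^{-1}b$ is fitted to a shared sample with bounded moments $(b,\Sigma)$, and the vertex $x_k$ of a fixed polytope with the largest prediction is chosen. If $u$ exposes $x_k$, moving $b$ along $(\Sigma+\lambda I)u$ increases the lead of $x_k$ at a positive rate, and so do nearby directions. This design is therefore regular. Adding Gumbel noise covers exponential tilting over the vertices at every temperature.

**Conditions on the laws.** Some statements use the following conditions, for a fixed $\sigma>0$ and all $k$:

- **(N)** $\operatorname{Cov}_{P_k}(\phi_k)\succeq\sigma I$.
- **(C)** $|\mathbb E_{P_k}e^{i\langle\xi,\phi_k\rangle}|\le1-\sigma$ for all $|\xi|\ge1$.

The second is Cramér's condition. It holds for some $\sigma$ whenever $\phi_k(Z)$ has an absolutely continuous component.

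**Predictive systems.** A predictive system is a possibly randomized band $\Pi=[\Pi_\ell,\Pi_u]$ computed from the data and $X_{n+1}$. Its thickness is $\Delta=\sup_y(\Pi_u(y)-\Pi_\ell(y))$. As in [3, Theorem 2], we call it *$\alpha$-valid* if there is a calibrated random CDF $F^\star$ with $\mathbb P(F^\star\in\Pi)\ge1-\alpha$. Calibration may be probabilistic, isotonic, or auto-calibration. The last means $\mathbb P(Y_{n+1}\le y\mid F^\star)=F^\star(y)$ for all $y$. The forecast $F^\star$ may depend on $Y_{n+1}$, on the unknown laws, and on extra randomness.

Let $G$ be an in-sample calibrated distributional regression procedure. The GCPS applies $G$ to the weighted empirical law of the sample and $(X_{n+1},y')$, and takes the envelope over $y'$. We use [3, Theorem 1] in the following form.

> Suppose that $(Z_1,\dots,Z_{n+1})$ has density proportional to $a(z_{1:n},z_{n+1})$ with respect to $P^{n+1}$, where $a$ is symmetric in $z_{1:n}$. Then the GCPS with weights $a(Z_{-i},Z_i)$ is $0$-valid for the calibration notion of $G$.

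The main examples are conformal binning with a fixed number of fixed bins (CBIN), the conformity-measure system with a fixed score (CMCPS), and conformal isotonic distributional regression (CIDR).

**Conventions.** Unless stated otherwise,
$$0<\alpha\le1/n,\qquad L=\log(K/\alpha),\qquad L^5\le c_0n,$$
with $c_0$ sufficiently small. Constants depend only on $d,r,\sigma,\Gamma$ and the choice of $G$.

## 3 Holding out data after the design

A *holdout rule* is a randomized function of the data. It returns a flag $S\in\{0,1\}$ and, if $S=1$, a tuple $H\in\mathcal Z^m$. Given the data and $S=1$, let $H'$ be a fresh draw from $P_J^m$. Put $H=H'=\emptyset$ if $S=0$. We call the rule *$\alpha$-fresh* if
$$d_{\rm TV}\big(\mathcal L(J,S,H),\ \mathcal L(J,S,H')\big)\le\alpha .$$

**Theorem 1 (Holdout after the fact).** *For every regular design there are holdout rules that return $m\ge cn/L^4$ of the observations in $D_J$, with the following properties.*

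*(a) (Distribution-free rule.) The first rule is $\alpha$-fresh under all laws $P_1,\dots,P_K$. Under (N), $\mathbb P(S=0)\le CL^{5/2}/\sqrt n$.*

*(b) (Rule that never abstains.) The second rule has $S\equiv1$. It is $\alpha$-fresh under all laws satisfying (N) and (C).*

Our lower bounds use the *screening problem*. Candidate 1 has outcomes in $[-1,1]$, no covariate, $w_1=1$ and $\phi_1=y$. Candidate 2 is a control with constant outcome $2$, chosen whenever candidate 1 is not. Its region is $\emptyset$ or $\mathbb R$ according to $D_1$, and $\phi_2$ is a function of an irrelevant covariate. Only $A_1$ and $P_1$ matter.

**Theorem 2 (The size is optimal).** *Consider the screening problem with $A_1=(0,\infty)$. Let $P_0$ be any nondegenerate law on $[-1,1]$ with mean zero. Suppose that a holdout rule is $\alpha$-fresh under each tilt $P_\theta(dy)\propto e^{\theta y}P_0(dy)$ with $|\theta|\le1$, and that $\mathbb P_0(S=0)\le cL^{-3/2}$. Then, for large $n$,*
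$$m\le Cn/L^4 .$$
*Here $c$ and $C$ depend only on $P_0$.*

Theorem 2 applies even to rules that know the one-parameter family and create synthetic observations. It matches Theorem 1(b), and it matches Theorem 1(a) whenever $L^8\le cn$.

**Remark 1 (Other uses of the holdout).** Theorem 1 does not refer to predictive systems. Any test or confidence set for i.i.d. data, applied to $H$, keeps its guarantee for the selected candidate up to $\alpha$.

### 3.1 The holdout rule

Fix the chosen candidate and drop its index. A block affects the decision by translating $T$, so we would like to translate the selection region back. A translated region usually protrudes from $A$, where we cannot act because another candidate was chosen. We therefore imitate the translation by a small signed combination of translations that point *into* $A$.

Let $C_0$ be a large constant. Put $s=1$ for rule (a) and $s=e^{-L}$ for rule (b), and set
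$$N=\lceil C_0L\rceil,\qquad m=\Big\lfloor\Big(\frac r{80}\Big)^2\frac n{N^4}\Big\rfloor,\qquad h=\sqrt{nN},\qquad a=\frac{2sN}r .$$
Let $H_0,\dots,H_N$ be the first $N+1$ consecutive blocks of $m$ observations. Let $U_j$ be the sum of $\phi$ over $H_j$.

**Pilot block.** Let $t_0$ be the point nearest to $U_0/m$ in a fixed finite $r/4$-net of the unit ball. Let $v$ be its direction from Definition 1. With $\Xi$ a standard Gaussian vector, define
$$\tilde A=n\big[(A\cap B(t_0,r))+\mathcal K_v\big],\qquad g(t)=\mathbb P\big(t-av+s\sqrt N\,\Xi\in\tilde A\big).$$
Rule (a) abstains if the empirical covariance of $\phi$ on $H_0$ has an eigenvalue below $\sigma/2$.

**One-sided translations.** Markov's inequality [5] states that $|q'(0)|\le2N^2\max_{[0,1]}|q|$ for polynomials $q$ of degree at most $N$. By the Hahn–Banach theorem, there is a signed measure $\kappa$ on $[0,1]$ with total variation norm $\|\kappa\|\le2N^2$ and $\int q\,d\kappa=q'(0)$ for all such $q$. Let $\kappa^e$ be its image under $\lambda\mapsto\lambda he$. For $0<|u|\le\sqrt{mN}$, put
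$$\kappa_u=\frac{2|u|}{rh}\Big(\kappa^{\,v+ru/(2|u|)}-\kappa^{\,v}\Big),\qquad \nu_u=\sum_{i\ge1}\frac{\kappa_u^{*i}}{i!}.$$
For all other $u$, put $\nu_u=0$. We write $(f*\nu)(t)=\int f(t-x)\,\nu(dx)$.

**Choice of the block.** Let $\nu_j=\nu_{U_j-U_0}$ and $f_1=g/2$, and define
$$\omega_j=f_j+f_j*\nu_j,\qquad f_{j+1}=2^{-(j+1)}g-f_j*\nu_j .\tag{1}$$
Return $H_j$ with probability $\omega_j(T)$, for $j=1,\dots,N$. With the remaining probability, rule (a) abstains and rule (b) returns $H_1$.

The term $f_j*\nu_j$ makes the overall chance of returning block $j$ almost independent of its content. The recursion charges this correction to the next block, so that the probabilities still add up.

**Remark 2 (Computability).** The function $\omega_j$ is linear in $g$ and affine in each $\nu_i$. We may therefore replace $g$ by the indicator obtained from one draw of $\Xi$. We may also replace each $\nu_i$ by an independent, unbiased random signed atom of mass at most $1/8$, sampled from its series. Step B of Appendix B.1 holds for every such draw, and the law of the output is unchanged. The rule then needs $O(L^2)$ membership queries to $\tilde A$.

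## 4 Conformal predictive systems under feedback

If $S=1$, we report the GCPS built from $H$ with the ordinary covariate-shift weights $w_J(X_i)$. These weights do not depend on the test response, so the evaluation rules of [3] apply. If $S=0$, we report a confidence band based on the whole sample, defined in Appendix B.3.

**Theorem 3 (Validity and thickness under feedback).** *Let $G$ be in-sample calibrated. In each case below there is a predictive system that is $\alpha$-valid under all laws, with $F^\star$ calibrated conditionally on $J$. For CBIN and CMCPS, under (N), its thickness satisfies the stated bound.*

*(a) Regular designs: $\mathbb E\Delta\le CL^4/n$.*

*(b) Convex selection regions: $\mathbb E\Delta\le CKL^{1/4}n^{-3/4}$.*

*(c) Arbitrary designs: $\mathbb E\Delta\le C\sqrt{L/n}$.*

*Moreover, for a regular design under (N) and (C), the GCPS built from the rule in Theorem 1(b) is $\alpha$-valid. With probability at least $1-\alpha$, it coincides with a GCPS built from $m$ fresh observations.*

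The last statement covers every $G$, including CIDR. It also transfers high-probability thickness bounds from the setting without feedback. In particular, near-ties no longer produce wide bands.

**Remark 3 (Comparison with permutation weights).** Take the screening problem with $A_1=(0,\infty)$, fair outcomes $\pm1$ and odd $n$. Suppose that $T_1=1$ and $y'=-1$. Exchanging the test point with any positive observation reverses the decision, so these observations receive weight zero. The binning band then contains the point mass at $-1$ and has thickness about $1/2$. This event has probability of order $n^{-1/2}$.

## 5 Quantifying the price of feedback

The next bounds hold for all predictive systems, conformal or not. They assume only unconditional auto-calibration, so a forecaster gains nothing by blurring the candidates together.

**Theorem 4 (Lower bounds on thickness).** *Consider the screening problem with $n$ odd and large, and $\sigma\le1/5$. Let $\Pi$ be $\alpha$-valid for auto-calibration under all laws satisfying (N). Let $\bar\Delta$ be the supremum of $\mathbb E\Delta$ over these laws.*

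*(a) If $A_1=(0,\infty)$, then $\bar\Delta\ge c(\log n)^{3/2}/n$.*

*(b) If $A_1=[-n^{-3/4},n^{-3/4}]$, then $\bar\Delta\ge cn^{-3/4}$.*

*(c) There is a finite set $A_1$, not depending on $\Pi$, for which $\bar\Delta\ge cn^{-1/2}$.*

*(d) If $A_1=(0,\infty)$ and $\Pi$ is $0$-valid under all laws, then $\bar\Delta\ge cn^{-1/2}$.*

All three rates thus occur for a known design that looks at a single average. Parts (b) and (c) show that Theorem 1 needs a regularity condition. Part (d) shows that the thickness in Remark 3 is unavoidable if containment must hold almost surely.

## 6 Conclusion

Observations that have been used by a regular design still contain an almost fresh sample, and for a threshold rule its largest size is of order $n/\log^4(1/\alpha)$. Predictive systems therefore keep nearly all of their advantage over confidence bands under regular feedback. They keep part of it for convex selection regions, and none in the worst case.

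**Limitations.** The design must be known and must depend on the calibration data through a fixed number of bounded averages. We treat one round of feedback with known likelihood ratios. The constants are not optimized, and we make no claim about performance at moderate sample sizes. A forecast based on the holdout has the sampling error of $m$ observations rather than $n$. Finally, the holdout size is sharp up to a constant, but the thickness bounds leave logarithmic gaps.

## Appendix overview

Appendix A discusses earlier work and the origin of our tools. Appendix B proves the four theorems.

## A Related work

Weighted conformal prediction was introduced for covariate shift [6]. It was extended to feedback [4], to general joint laws [7], and to coverage conditional on selection [8]; see [9] for a common framework. Our starting point is the extension to predictive systems in [3]. These works establish validity by conditioning on the unordered sample. They do not determine how thin a valid band can be under feedback.

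In selective inference, data carving [10], randomized responses [11], data fission [12] and the reusable holdout [13] preserve information by limiting what the selection sees. For an unmodified selection rule, conditional and simultaneous methods give tests and confidence intervals [10, 14, 15]. Bias corrections for the winner are compared in [16], and the cost of reducing a bias that cannot be removed is studied in [17]. We are not aware of an earlier result that recovers an i.i.d. sample after a deterministic selection.

Several of our tools have precedents. Higher-order finite differences are used to debias optimized policies in [18]. Signed kernels are converted into reductions between statistical models in [19]. Testing a forecast against Lipschitz functions to bound its distance from calibration is developed in [20]. Chebyshev polynomials are a standard source of statistical lower bounds [21]. The region in Theorem 4(c) uses secret sharing [22].

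## B Proofs

### B.1 Proof of Theorem 1

Fix a candidate $k$, condition on its side information, and drop the index. Call a quantity *negligible* if its absolute value is at most $e^{CL-cN}$, with $C,c$ independent of $C_0$. Since $n$, $K$ and $1/s$ are at most $e^L$, multiplication by fixed powers of them preserves negligibility. We choose $C_0$ so large that the final negligible terms are below $\alpha/10$. We then choose $c_0$ so small that $m\ge16N/r^2$. Note that $(N+1)m\le n/2$.

Let $\Theta$ indicate that the covariance check on the pilot block is passed, with $\Theta=1$ for rule (b). If $\operatorname{Cov}(\phi)$ has an eigenvalue below $\sigma/4$, Hoeffding's inequality shows that $\mathbb P(\Theta=1)$ is negligible for rule (a). This candidate then contributes negligibly to the total variation. Under (N), $\mathbb P(\Theta=0)$ is negligible.

We may therefore assume $\operatorname{Cov}(\phi)\succeq\sigma I/4$. Let $\chi$ be the characteristic function of $\phi(Z)$, and let $\phi'$ be an independent copy of $\phi=\phi(Z)$. For $|\xi|\le1$,
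$$1-|\chi(\xi)|^2=\mathbb E\big[1-\cos\langle\xi,\phi-\phi'\rangle\big]\ge\tfrac13\mathbb E\langle\xi,\phi-\phi'\rangle^2\ge\sigma|\xi|^2/6 .$$
Using (C) in case (b), we obtain in both cases
$$|\chi(\xi)|\le\exp\big(-c\min(|\xi|^2,1)\big)\qquad\text{for }|\xi|\le1/s.\tag{2}$$

**Step A (one-sided translations).** Let $|u|\le\sqrt{mN}$. Then $\|\kappa_u\|\le8N^2|u|/(rh)\le1/10$. Since $\mathcal K_v$ is a convex cone, $\nu_u$ is concentrated on $\mathcal K_v$, and
$$\|\nu_u\|\le\min\big\{1/8,\ 9N^2|u|/(rh)\big\}.\tag{3}$$
Let $\gamma$ be the law of $s\sqrt N\,\Xi$. Let $V$ be a sum of between $n/2$ and $n$ independent copies of $\phi(Z)$. We claim that, uniformly over $t$ and over $f=\tilde f*\gamma$ with $|\tilde f|\le1$,
$$\mathbb E(f+f*\nu_u)(t+V)-\mathbb Ef(t+V-u)\quad\text{is negligible}.\tag{4}$$

Put $\Lambda=\delta_0+\nu_u-\delta_u$. Let $\varrho$ be the convolution of $\mathcal L(V)$, $\gamma$ and the reflection of $\Lambda$. The difference in (4) is at most $\|\varrho\|$ in absolute value.

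Apply the defining property of $\kappa$ to the Taylor polynomial of $e^{i\zeta\lambda}$. For $|\zeta|\le N/10$, this gives
$$\Big|\int e^{i\zeta\lambda}\kappa(d\lambda)-i\zeta\Big|\le\frac{2N^2|\zeta|^{N+1}}{(N+1)!}\le2N^2e^{-N}.$$
Hence $|\hat\kappa_u(\xi)-i\langle\xi,u\rangle|\le e^{-N}/10$ for $|\xi|\le\xi_0:=\sqrt{N/n}/20$. On this ball,
$$|\hat\Lambda(\xi)|=\big|e^{\hat\kappa_u(\xi)}-e^{i\langle\xi,u\rangle}\big|\le e^{-N}.$$
Elsewhere $|\hat\Lambda|\le3$. For $\xi_0<|\xi|\le1/s$, (2) gives $|\chi(\xi)|^{n/2}\le e^{-cN}$. The integral of $\hat\gamma$ over $|\xi|>1/s$ is at most $Cs^{-d}e^{-N/4}$.

By Fourier inversion, $\varrho$ has a density bounded by $Cs^{-d}e^{-cN}$. Its total variation on the ball of radius $n^2$ is therefore negligible. So is its total variation outside that ball. Indeed, $|V|\le n$, the Gaussian tail is negligible, $\kappa_u^{*i}$ is supported within distance $2hi$ of the origin, and the terms with $i>N$ have mass at most $10^{-N}$. This proves (4).

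**Step B (the $\omega_j$ are probabilities).** Since $\tilde A+\mathcal K_v\subseteq\tilde A$, we have $g(t-x)\le g(t)$ for $x\in\mathcal K_v$. Consequently,
$$|f|\le\beta g\quad\Longrightarrow\quad|f*\nu_u|\le\beta\|\nu_u\|\,g.\tag{5}$$
By induction, (1), (3) and (5) give
$$|f_j-2^{-j}g|\le\tfrac13\,2^{-j}g,\qquad|f_j*\nu_j|\le\tfrac16\,2^{-j}g .$$
Thus $\omega_j\ge2^{-j-1}g\ge0$. The corrections telescope, so
$$\sum_{j=1}^N\omega_j=(1-2^{-N})g+f_N*\nu_N\in\big[(1-2^{1-N})g,\ g\big].\tag{6}$$
In particular, the rule is well defined. Running the recursion on the unsmoothed indicator shows that $f_j=\tilde f_j*\gamma$ with $|\tilde f_j|\le1$.

**Step C (freshness).** By regularity, $\tilde A$ and $nA$ agree on $nB(t_0,r)$. By Hoeffding's inequality, $T$ lies in this ball except with negligible probability. If $|\Xi|<2\sqrt N$, then $av\pm s\sqrt N\,\Xi\in\mathcal K_v$. Hence, for a negligible $\varepsilon$ and all $t$,
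$$g(t)-\varepsilon\le1_{\tilde A}(t)\le g(t+2av)+\varepsilon.\tag{7}$$

For now, let both rules abstain with the remaining probability. By (6) and (7), uniformly over measurable $E$ and up to a negligible error,
$$\mathbb P(J=k,S=1,H\in E)=\sum_{j=1}^N\mathbb E\big[\Theta\,\omega_j(T)1_E(H_j)\big].$$
Write $T=U_0+\dots+U_j+V_j$, and condition on $H_0,\dots,H_j$. Except with negligible probability, $|U_j-U_0|\le\sqrt{mN}$. In that case (4) shows that the conditional mean of $\omega_j(T)$ differs negligibly from
$$\int f_j(U_0+\dots+U_{j-1}+U_0+x)\,\mathbb P(V_j\in dx).$$
This quantity and $\Theta$ depend only on $H_0,\dots,H_{j-1}$, so they are independent of $H_j$. It follows that
$$\mathbb P(J=k,S=1,H\in E)=b_k\,P_k^m(E)+\text{negligible},$$
where $b_k$ does not depend on $E$. Taking $E=\mathcal Z^m$ identifies $b_k$ with $\mathbb P(J=k,S=1)$, up to a negligible error. We now average over the side information and sum over $k$. Both abstaining rules are $(\alpha/2)$-fresh.

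**Step D (probability of abstaining).** Assume (N). By (6) and (7), up to a negligible error,
$$\mathbb P(J=k,S=0)\le\mathbb E\big[g(T+2av)-g(T)\big].$$
Condition on $H_0$ and apply (4) with $u=-2av$, which is allowed because $2a\le\sqrt{mN}$. By (3) and (5), the right side is at most $CsL^{5/2}n^{-1/2}\,\mathbb Eg(T)$ plus a negligible term. By (7), $\mathbb Eg(T)$ exceeds $\mathbb P(J=k)$ at most negligibly. Summing over $k$ gives
$$\mathbb P(S=0)\le CsL^{5/2}n^{-1/2}+\alpha/10 .$$
This proves (a). In case (b), the bound is at most $\alpha/2$ when $c_0$ is small. Returning $H_1$ instead of abstaining adds at most this amount to the total variation. ∎

### B.2 Proof of Theorem 2

**Polynomials.** Let $\mathsf C_N$ be the Chebyshev polynomial of degree $N$, and put
$$\mathsf F_N(z)=\frac{\mathsf C_N(z)-1}{N^2(z-1)}=\frac1{N^2}\Big(N+2\sum_{j=1}^{N-1}(N-j)\mathsf C_j(z)\Big).$$
The absolute coefficients of $\mathsf C_j$ sum to at most $3^j$, so those of $\mathsf F_N$ sum to at most $3^N$. Also $\mathsf F_N(1)=1$, and
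$$0\le\mathsf F_N(z)\le\min\Big\{1,\frac2{N^2(1-z)}\Big\}\qquad(0\le z\le1).\tag{8}$$
For $z\ge1$, we have $1+N^2(z-1)\le\mathsf C_N(z)\le z^{N^2}$. The first bound follows from convexity, and the second from $\cosh N\psi\le(\cosh\psi)^{N^2}$.

**Step A (a test function).** Let $R$ be a large constant and $c_1$ a small one. Put
$$N=\lfloor c_1L\rfloor,\qquad\delta=(nN)^{-1/2},\qquad\ell=\sqrt n\,N^{-3/2},\qquad u=2R\ell .$$
Suppose, for a contradiction, that $m\ge u^2/N=4R^2n/N^4$. After discarding observations, we may assume $m=N\lfloor u^2/N^2\rfloor\le n$.

For real $t$, let $x=(u/2-t)/\ell$ and $z=e^{x/N^2}=e^{-\delta(t-u/2)}$. Define
$$f(t)=(\mathsf C_N(z)-1)\,\mathsf F_N(z)^2 .$$
Then $f(t)=\sum_{j=0}^{3N}b_je^{-j\delta t}$ with $\sum_j|b_j|\le e^{CN}$. The polynomial bounds give
$$x\le f\le e^{3x}\quad(x\ge0),\qquad -C\min(1,x^{-2})-CN^{-4}\le f\le0\quad(x\le0).$$

Let $I=1\{T>0\}$. By the Berry–Esseen theorem, under $P_0$ every interval of length $\ell$ contains $T$ with probability at most $CN^{-3/2}$, and $\mathbb P_0(0<T\le u/4)\ge cRN^{-3/2}$. Therefore
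$$\mathbb E_0[ISf(T)]\ge(cR^2-C)N^{-3/2}-e^{3R}\,\mathbb P_0(S=0)\ge N^{-3/2},\tag{9}$$
provided that $R$ is large and the constant $c$ in the theorem is small.

**Step B (consequence of freshness).** Let $U$ be the sum of the returned outcomes. Let $U'$ be an independent sum of $m$ draws from $P_0$. Put $E=[-2u,-u]$ and $p=\mathbb P(U'\in E)$.

Split $U'$ into $N$ equal groups. By the central limit theorem, each group sum lies in $[-2u/N,-u/N]$ with probability bounded below. Hence $p\ge e^{-CN}$.

Let $M(\theta)\le e^{\theta^2/2}$ be the moment generating function of $P_0$. For $\theta=-j\delta$, the variable $IS\,1_E(U)e^{-\theta U}$ lies in $[0,1]$. Freshness under $P_\theta$ gives
$$\big|\mathbb E_\theta[IS\,1_E(U)e^{-\theta U}]-p\,M(\theta)^{-m}\,\mathbb E_\theta[IS]\big|\le\alpha .$$
Multiply by $M(\theta)^{n+m}\le e^{9N}$, change the measure to $P_0$, and sum with the coefficients $b_j$. We obtain
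$$\big|\mathbb E_0[IS\,1_E(U)f(T-U+U')]-p\,\mathbb E_0[ISf(T)]\big|\le\alpha e^{CN}.\tag{10}$$

**Step C (contradiction).** If $I=1$ and $U\in E$, then $T-U>u$. Hence
$$f(T-U+U')\le e^{3|U'|/\ell}\,1\{U'\le-u/2\}.$$
By the Cauchy–Schwarz and Hoeffding inequalities, the right side has mean at most $\sqrt2\,e^{9m/\ell^2-u^2/(16m)}\le2e^{-N/16}$ for large $N$. Freshness also gives $\mathbb E_0[IS\,1_E(U)]\le p+\alpha$. Dividing (10) by $p$ and using (9), we find
$$N^{-3/2}\le2e^{-N/16}+\alpha e^{C'N}.$$
Here $C'$ depends only on $P_0$, and $\alpha=2e^{-L}$. With $c_1\le1/(2C')$, the inequality fails for large $n$. ∎

### B.3 Proof of Theorem 3

Each of the three calibration notions is preserved under mixtures. It therefore suffices to construct $F^\star$ separately on the events of a partition determined by the data and the forecaster's randomization.

**Part (c): the confidence band.** Fix a VC class $\mathcal C$ of subsets of $\mathcal Z$. For CBIN, use products of a bin and a half-line. For CMCPS, use the sublevel sets of the score. Let $\hat Q_k=n^{-1}\sum_{Z\in D_k}w_k(X)\delta_Z$. The confidence band is the envelope of $G[M,X_{n+1}]$ over finitely supported laws $M$ with
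$$\sup_{E\in\mathcal C}|M(E)-\hat Q_J(E)|\le2C_1\sqrt{L/n}.$$

Let $M^\star$ be the empirical law of $Z_{n+1}$ and $n$ auxiliary draws from $Q_J$. Given the data, these points are i.i.d., so $G[M^\star,X_{n+1}]$ is calibrated. For large $C_1$, the VC inequality shows that, with probability at least $1-\alpha/2$, every $\hat Q_k$ is within $C_1\sqrt{L/n}$ of $Q_k$ and $M^\star$ is equally close to $Q_J$. On this event the band contains $G[M^\star,X_{n+1}]$.

When the $\hat Q_k$ are this accurate, the CBIN thickness in a bin $b$ is at most $C\sqrt{L/n}/Q_J(b)$. Its mean over $X_{n+1}$, given the data, is thus at most $C\sqrt{L/n}$. Here and below, CMCPS is the case of one bin, with scores in place of outcomes.

**Part (a).** Step C of Appendix B.1 shows that rule (a) is $(\alpha/2)$-fresh. Couple $H$ and $H'$ given $(J,S)$, independently of the test point, so that they differ with probability at most $\alpha/2$. On $S=1$, let $F^\star$ be the calibrated forecast in the GCPS built from $H'$. On $S=0$, use the forecast from part (c). This proves $\alpha$-validity. The same coupling for rule (b) proves the last statement of the theorem.

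With a fresh sample, the thickness is the test weight divided by the total weight in its bin. By a change of measure and symmetry, its mean is
$$\frac1{m+1}\,\mathbb E_{P^{m+1}}\sum_b\frac{\sum_{X_i\in b}w(X_i)^2}{\sum_{X_i\in b}w(X_i)}\le\frac Cm .$$
Hence $\mathbb E\Delta\le C/m+C\sqrt{L/n}\,\mathbb P(S=0)+\alpha\le CL^4/n$.

**Part (b).** Fix a candidate and its side information. Put $h=(n/L)^{1/4}$, and let $A^{(t)}$ be the set of points of $nA$ at distance more than $t$ from its complement. Convolve $1_{A^{(2h)}}$ with a smooth density supported in a ball of radius $h$. The result $\eta$ satisfies
$$1_{A^{(3h)}}\le\eta\le1_{nA},\qquad|\nabla\eta|\le C/h,\qquad\|\nabla^2\eta\|\le C/h^2 .$$
With probability $\eta(T)^2$, report the GCPS with weights
$$w(X_i)\,\eta\big(T+\phi(Z_{n+1})-\phi(Z_i)\big)^2 .$$
Otherwise, report the confidence band. On the first event the joint density is proportional to $\eta(T)^2w(X_{n+1})$. Validity therefore follows from [3, Theorem 1] and part (c).

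Let $\Delta_0$ be the thickness obtained with the plain weights $w_J$. By the Chernoff bound, with probability at least $1-\alpha$, every bin with $Q_k(b)\ge CL/n$ has $\hat Q_k(b)\ge Q_k(b)/2$, for all $k$. Hence $\mathbb E\Delta_0\le CL/n$.

If $T\in A^{(4h)}$, the reported band has thickness $\Delta_0$. Otherwise, we claim that the GCPS has thickness at most $C\Delta_0+C/(h\eta(T))^2$. This is trivial unless $h\eta(T)$ exceeds a large constant. In that case $\eta$ is within a factor $2$ of $\eta(T)$ on $B(T,2)$, and there $\|\nabla^2\log\eta\|\le C/(h\eta(T))^2$. Up to a common factor, changing $y'$ thus changes the logarithms of the calibration weights by at most $C/(h\eta(T))^2$. The test atom contributes at most $C\Delta_0$. This proves the claim.

The Berry–Esseen theorem for convex sets [23] approximates $\mathbb P(T\in B)$ by its Gaussian counterpart within $C/\sqrt n$, uniformly over convex $B$. The standard Gaussian measure of a $t$-neighborhood of a convex boundary is at most $Ct$; see also [23]. Since $nA$ and $A^{(4h)}$ are convex, $\mathbb P(T\in nA\setminus A^{(4h)})\le Ch/\sqrt n$. The reporting probability $\eta(T)^2$ cancels the denominator in the claim, so
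$$\mathbb E\Delta\le\frac{CL}n+\frac{CKh}{\sqrt n}\Big(\frac1{h^2}+\sqrt{\frac Ln}\Big)\le CKL^{1/4}n^{-3/4}.\qquad∎$$

### B.4 Proof of Theorem 4

**Calibration identities.** Let $I=1\{J=1\}$. Let $\epsilon$ be the sign of a fresh outcome from candidate 1, which is the test outcome when $I=1$. Define
$$\pi^\star=F^\star(1),\quad\mu^\star=F^\star(1)-2F^\star(0),\qquad\pi=\Pi_u(1),\quad\mu=\Pi_u(1)-2\Pi_u(0).$$
Auto-calibration gives $\mathbb E[I\mid F^\star]=\pi^\star$ and $\mathbb E[I\epsilon\mid F^\star]=\mu^\star$. Consider
$$\psi_1=I-\pi,\quad\psi_2=\pi(I-\pi),\quad\psi_3=\mu(I\epsilon-\mu),\quad\psi_4=I(\pi\epsilon-\mu).$$
Each has mean zero when $(\pi,\mu)$ is replaced by $(\pi^\star,\mu^\star)$. On $\{F^\star\in\Pi\}$, this replacement changes it by at most $C\Delta$. With $\tau=\bar\Delta+\alpha$, we conclude that
$$|\mathbb E\psi_i|\le C\tau\qquad(i=1,\dots,4)\tag{11}$$
under every law satisfying (N). Since $\alpha\le1/n$, it suffices to bound $\tau$ from below.

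In parts (a), (b) and (d), the outcomes are $\pm1$ with mean $\tanh\theta$. Put $x=T/\sqrt n$ and $W=T+\epsilon$. The likelihood ratio with respect to $\theta=0$ is $e^{\theta T}/\cosh^n\theta$ for the data, and $e^{\theta W}/\cosh^{n+1}\theta$ when $\epsilon$ is included. Under $\theta=0$, the sign $\epsilon$ is centered and independent of the band. Hence $\psi_3$ gives $\mathbb E_0\mu^2\le C\tau$.

**Part (a).** We may assume $\tau\le n^{-3/4}$. Using $\psi_1$ at $\theta=\pm n^{-1/2}$ gives $\mathbb E_0[\sinh(x)(I-\pi)]\le C\tau$. The integrand is at least $|x|\,|I-\pi|$. Splitting at $|x|=n^{-3/8}$ yields $\mathbb E_0|I-\pi|\le Cn^{-3/8}$.

Put $N=\lfloor(\log n)/20\rfloor$, $\delta=(nN)^{-1/2}$ and $f(t)=\mathsf F_N(e^{-\delta t})$. Then $9^N\le n^{1/8}$, and $|f'|\le9^N/\sqrt n$ on $[0,\infty)$. The atoms of $W$ have probability at most $C/\sqrt n$, so (8) gives
$$\mathbb E_0[f(W)^2;W\ge0]\le CN^{-3/2}.\tag{12}$$
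Combining (11) for $\psi_4$ at $\theta=-j\delta$, $0\le j<N$, gives
$$\big|\mathbb E_0[f(W)I(\pi\epsilon-\mu)]\big|\le C\,9^N\tau=o(n^{-1/2}).$$
Averaging over $\epsilon$ shows that replacing $\pi$ by $1$ changes the left side by at most $9^Nn^{-1/2}\,\mathbb E_0|I-\pi|=o(n^{-1/2})$.

Now $I=1$ exactly when $W\ge2$, or when $W=0$ and $\epsilon=-1$. Also $\mathbb E_0[\epsilon\mid W]=W/(n+1)$. Therefore
$$\mathbb E_0[f(W)I\epsilon]=-\tfrac12\mathbb P_0(W=0)+\frac{\mathbb E_0[Wf(W);W\ge2]}{n+1}\le-\frac c{\sqrt n},$$
since the second term is $o(n^{-1/2})$ by (12). On the other hand, (12) gives $|\mathbb E_0[f(W)I\mu]|\le CN^{-3/4}\sqrt\tau$. Hence $\tau\ge cN^{3/2}/n$.

**Part (b).** Put $\rho=n^{-1/4}$, so that $I=1\{|x|\le\rho\}$. We may assume $\tau\le\rho^3$. Recall that $\mathbb P_0(|x|\le t)$ is of order $t$ for $\rho\le t\le1$. Using $\psi_1$ at $\theta=0$ and $\theta=\pm n^{-1/2}$, we get
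$$\mathbb E_0\pi\ge c\rho,\qquad\mathbb E_0[x^2\pi]\le2\,\mathbb E_0[(\cosh x-1)\pi]\le C\rho^3 .$$
For a large constant $C_1$, it follows that $\mathbb E_0[\pi;|x|\le C_1\rho]\ge c\rho/2$. The Cauchy–Schwarz inequality gives $\mathbb E_0\pi^2\ge c'\rho$. Then $\psi_2$ gives $\mathbb E_0[I\pi]\ge c''\rho$.

Next, $\psi_4$ at $\theta=\pm n^{-1/2}$ gives $|\mathbb E_0[\sinh(W/\sqrt n)\,I(\pi\epsilon-\mu)]|\le C\tau$. The term containing $\pi\epsilon$ equals $\sinh(n^{-1/2})\,\mathbb E_0[I\pi\cosh x]\ge c\rho^3$. The term containing $\mu$ is at most $C\rho^{3/2}\sqrt\tau$ in absolute value. Thus $c\rho^3\le C\tau+C\rho^{3/2}\sqrt\tau$, which implies $\tau\ge c\rho^3$.

**Part (c).** Let $\mathbb F$ be a finite field with more than $n^2$ elements. A law is specified by $\theta$ and by polynomials $f_j,g_j$ over $\mathbb F$, for $1\le j<n$, with $\deg f_j<j$ and $\deg g_j<n-j$. An observation consists of:

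- a sign with mean $\tanh\theta$;
- an independent uniform nonzero point $e\in\mathbb F$;
- the vector $(f_j(e))_j$ if the sign is positive, and $(g_j(e))_j$ otherwise.

Encode the finitely many possible observations by rationally independent real numbers, with the given sign and with modulus in $[1/2,1]$. Then $T$ determines the unordered sample.

Let $n_+$ be the number of positive signs. If $1\le n_+<n$ and the points $e$ are distinct, interpolation recovers $f_{n_+}$ and $g_{n_+}$. The design picks candidate 1 exactly when these conditions hold and $f_{n_+}(0)+g_{n_+}(0)=1$. This defines a finite set $A_1$.

For $i=0,1$, let $\theta_i=i/\sqrt n$, and let $p_i(j)$ be the probability of $n_+=j$ under $\theta_i$. Define a prior by drawing independent bits $b_j$ with success probabilities $\min(p_0(j),p_1(j))/p_i(j)$. Then draw the pairs $(f_j,g_j)$ independently and uniformly, subject to $f_j(0)+g_j(0)=b_j$. All the resulting laws satisfy (N).

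Condition on the signs and on distinct points $e$. For $j>n_+$, the polynomial $f_j$ is observed at fewer than $j$ nonzero points. Its observed values are therefore uniform and independent of $(b_j,g_j)$, and $g_j$ is independent of $b_j$. The case $j<n_+$ is symmetric. Hence the conditional law of the data depends on the bits only through $b_{n_+}$.

It follows that the two prior mixtures agree on $\{J=1\}$. This event has probability at least $\frac12\sum_{j=1}^{n-1}\min(p_0(j),p_1(j))\ge c$.

Write $\bar{\mathbb E}_i$ for the mixture expectations, to which (11) also applies. From $\psi_1$ and $\psi_2$,
$$\bar{\mathbb E}_0[I\pi]\ge(\bar{\mathbb E}_0\pi)^2-C\tau\ge c^2-C'\tau .$$
Since the mixtures agree on $\{J=1\}$,
$$C\tau\ge\bar{\mathbb E}_1\psi_4-\bar{\mathbb E}_0\psi_4=\tanh(n^{-1/2})\,\bar{\mathbb E}_0[I\pi].$$
These two inequalities give $\tau\ge c/\sqrt n$.

**Part (d).** Given $T$, the law of the band does not depend on $\theta$. Almost sure containment and calibration give, for every $\theta$ and every attainable $t<0$,
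$$\mathbb E_\theta[\Pi_\ell(1);T=t]\le\mathbb P_\theta(T>0),$$
$$\mathbb E_\theta\big[(\Pi_\ell(1)-\Pi_u(0))_+;T=1\big]\le\mathbb P_\theta(T>0,\ \epsilon=1).$$
Divide by $\mathbb P_\theta(T=t)$ and $\mathbb P_\theta(T=1)$, respectively, and let $\theta\to-\infty$. Almost surely, $\Pi_\ell(1)=0$ on $\{T<0\}$, and $\Pi_\ell(1)\le\Pi_u(0)$ on $\{T=1\}$.

Now take $\theta=0$. Since $\mathbb E_0I=\mathbb E_0\pi^\star$, the first conclusion gives
$$\mathbb E_0[I(1-\pi^\star)]=\mathbb E_0[(1-I)\pi^\star]\le\tau .$$
The second gives $F^\star(1)-F^\star(0)\le2\Delta$ on $\{T=1\}$, and hence $1+\mu\le1-\pi^\star+6\Delta$ there. Finally, $1\le2(1+\mu)+\mu^2$. Integrating over $\{T=1\}$ yields
$$c/\sqrt n\le\mathbb P_0(T=1)\le C\tau.\qquad∎$$
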